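# A Sharp Efficiency Bound for One-Round Cox Regression on Two Distributed Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed least squares approximation (DLSA) of Zhu, Li and Wang seeks global efficiency from heterogeneous workers in one round of communication. We study how close any one-round method can come to this goal in Cox's model. Two cohorts share a baseline hazard but differ in their covariate distributions. Follow-up of the second cohort ends at a time unknown to the workers holding the first. Each worker sends a rounded DLSA summary and $B$ further bits, and the sample size tends to infinity before $B$ does. Under regularity conditions, and for any number of workers, the worst-case excess risk over the pooled estimator is at least $\{\Gamma-o(1)\}/B$. The constant $\Gamma$ is an explicit integral involving the arithmetic–geometric mean. A protocol tuned to the design attains $\Gamma$ when, for example, each cohort has $J$ workers with $J/\log B\to\infty$ and $\log J=o(B)$. In the same regime, a second round makes the excess risk exponentially small in $B$.

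**KEY WORDS:** Distributed System; Cox's Model; Communication Lower Bound; Semiparametric Efficiency.

## 1 Introduction

Large survival datasets are often stored by site or by recruitment period. The machines holding them then differ in covariate distribution and in length of follow-up. In a master-and-worker system, one would like each worker to report once, briefly, and still recover the accuracy of a pooled analysis.

Zhu, Li and Wang (2021) achieve this for smooth additive losses. Their DLSA method averages the local estimators with the local Hessians as weights. It allows heterogeneous covariates, and Cox's model is named among its applications. However, the partial likelihood is not additive over workers. DLSA reproduces the Cox fit stratified by worker, which discards comparisons between workers. Losses of this kind, caused by a shared nuisance parameter, are known in meta-analysis (Lin and Zeng, 2010). A finite-dimensional nuisance parameter could simply be added to the message. The baseline hazard is a function, so the question is how much of the loss a message of given length can repair.

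Two lines of work bear on this question. The first constructs distributed Cox estimators. Lu et al. (2015) and Duan et al. (2020) exchange risk-set summaries at the event times. Bayle, Fan and Lou (2023) attain the full-sample rate by iteration, for identically distributed data. The second line proves communication lower bounds, typically up to constant or logarithmic factors (Zhang et al., 2013; Barnes, Han and Özgür, 2020). Within it, Gopalan et al. (2025) separate one-way from interactive protocols for bilinear functionals. We know of no earlier bound with a sharp constant for distributed Cox regression.

We obtain such a bound for two cohorts, the second of which closes at an unknown time $c$. The argument has three parts.

1. The information missed by DLSA is carried by an integral over $[0,c]$ against the difference of the cohorts' Breslow estimators. Workers who do not know $c$ must describe a Brownian-type path for every endpoint at once.
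2. The unknown baseline hazard cancels only where both cohorts are observed. This forces the master to filter the descriptions causally.
3. One spectral factorization gives both the optimal filter and the least favourable perturbations of the hazard. The resulting bounds match.

The tools are classical. The lower bound combines the van Trees argument (Gill and Levit, 1995) with Shannon's entropy bound, in the spirit of Barnes et al. (2020). The protocol uses binning (Wyner and Ziv, 1976), modular sums (Körner and Marton, 1979), and a causal filter whose error is a logarithmic integral, as in Yovits and Jackson (1955). The closest coding results concern the Wiener process (Berger, 1970) and causal Gaussian coding with one or several encoders (Gorbunov and Pinsker, 1974; Kostina and Hassibi, 2019). In our problem no causality is imposed on the protocol. It arises from the nuisance parameter, and the constant depends on the cohorts' shares of the risk set.

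Section 2 sets up the model and computes the loss of DLSA. Section 3 states the main results, Section 4 evaluates the constant, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Cox's model on a distributed system

### 2.1 Model and Notations

There are $N$ independent subjects. Each has a covariate $X\in\mathbb R^p$, a censoring time $C\le1$, and a failure time $T$ with hazard $\lambda(t)e^{\theta^\top X}$. Given $X$, the times $T$ and $C$ are independent. Write $\Lambda(t)=\int_0^t\lambda$.

Cohort $g\in\{1,2\}$ has limiting share $\alpha_g>0$ and its own law of $(X,C)$, with expectation $E_g$. It is divided evenly among $J_g$ workers. Put $K=J_1+J_2$, and let $\mathcal S_k$ be the subjects of worker $k$. The observed time is $Y=T\wedge C$ in cohort 1 and $Y=T\wedge C\wedge c$ in cohort 2. The *closing time* $c$ is only known to lie in $[c_0,1]$, where $0<c_0<1$. A worker observes $X$, $Y$ and $1(T=Y)$ for each of its subjects.

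Define the weighted size and mean of each risk set by
$$
s_g(t)=\alpha_gE_g\{1(T\wedge C\ge t)e^{\theta^\top X}\},\qquad
e_g(t)=\frac{\alpha_g E_g\{X\,1(T\wedge C\ge t)e^{\theta^\top X}\}}{s_g(t)}.
$$
Let $\rho=s_2/(s_1+s_2)$, $d=e_1-e_2$ and $\phi=s_1\rho\,d$. We assume the following.

- **(C1) (Hazard)** The function $\lambda$ is continuous and positive on $[0,1]$.
- **(C2) (Covariates)** In each cohort, $X$ is bounded and has a nonsingular covariance matrix.
- **(C3) (Censoring)** In each cohort, $C$ has no atoms in $[0,1)$, and $P(C=1\mid X)$ is bounded away from zero.
- **(C4) (Heterogeneity)** The function $d$ is not identically zero on $[c_0,1]$.

Under (C1)–(C3), the functions $s_g$ and $e_g$ are continuous and of bounded variation, and $\rho$ stays away from $0$ and $1$. Condition (C4) says that comparing the cohorts is informative during the period in which closure may occur.

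Put
$$
I_g(c)=\alpha_gE_g\int_0^{T\wedge C\wedge c}(X-e_g)(X-e_g)^\top e^{\theta^\top X}d\Lambda .
$$
The information of the pooled partial likelihood is $I(c)=I_{\rm w}(c)+I_{\rm b}(c)$. Its within-cohort and between-cohort parts are
$$
I_{\rm w}(c)=I_1(1)+I_2(c),\qquad I_{\rm b}(c)=\int_0^c s_1\rho\,dd^\top\,d\Lambda .
$$

We measure risk locally. A *perturbation* is a function $h(t,x)=u^\top x+\gamma(t)$ with $\gamma$ bounded and measurable. Under $P_{c,h}$ the hazard is multiplied by $\exp\{h(t,X)/\sqrt N\}$, so the coefficient becomes $\theta_h=\theta+u/\sqrt N$. The *excess risk* of an estimator sequence $\check\theta$ is
$$
\mathcal L(c)=\sup_{h,\;M<\infty}\ \limsup_{N\to\infty}\ E_{c,h}\min\big\{M,\ N(\check\theta-\theta_h)^\top I(c)(\check\theta-\theta_h)\big\}-p. \tag{2.1}
$$
The number of workers is fixed in this limit. The pooled Cox estimator has $\mathcal L(c)=0$. For $p=1$, the excess risk is the relative increase in asymptotic mean squared error.

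### 2.2 The Information Missed by Least Squares Approximation

Let $\hat\theta_k$ be the local Cox estimator and $\hat I_k$ the local observed information divided by $N$. The DLSA estimator is $(\sum_k\hat I_k)^{-1}\sum_k\hat I_k\hat\theta_k$.

Let $\hat\Lambda_k$ be the local Breslow estimator at $\hat\theta_k$. Write $\bar\theta_g$ and $\bar\Lambda_g$ for the averages over the workers of cohort $g$, and set
$$
Z=\sqrt N(\bar\Lambda_1-\bar\Lambda_2),\qquad U=\int_0^c\phi\,dZ .
$$

**Proposition 1.** *Assume (C1)–(C3). DLSA has excess risk $\operatorname{tr}\{I_{\rm w}(c)^{-1}I_{\rm b}(c)\}$. The excess risk is zero for*
$$
\theta^*=\bar\theta_1+I(c)^{-1}\Big[\Big\{I_2(c)-\int_0^c\phi\, e_2^\top d\Lambda\Big\}(\bar\theta_2-\bar\theta_1)+N^{-1/2}U\Big]. \tag{2.2}
$$

This follows from standard expansions, recalled in Appendix A.1. It shows that the master lacks only the vector $U$. The difficulty is that the workers of cohort 1 do not know its upper limit of integration.

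## 3 The limits of one round of communication

### 3.1 Protocols and the Lower Bound

In a *one-round protocol*, each worker sends two things.

- **A summary.** This is a statistic $\hat\vartheta_k$ of fixed dimension $p'$ that contains $\hat\theta_k$, such as the DLSA pair $(\hat\theta_k,\hat I_k)$. It is asymptotically linear under $P_{c,0}$, with a square-integrable influence function. It is rounded down to multiples of $\epsilon N^{-1/2}$, where the protocol may choose any $\epsilon>0$ not depending on $N$.
- **A string of $B$ bits.** This is an arbitrary function of the local data and a shared random seed.

The master computes $\check\theta$ from the messages and the seed. The protocol may depend on $N$ and on the *design*, meaning $\theta$, $\lambda$, the shares and the laws of $(X,C)$. It may not depend on $c$ or $h$. Define
$$
\mathcal R_B=\inf_{\text{one-round protocols}}\ \sup_{c_0\le c\le1}\mathcal L(c).
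$$

With $\operatorname{agm}$ denoting the arithmetic–geometric mean, let
$$
\kappa(\rho)=\frac{\rho}{2\operatorname{agm}(1,\sqrt\rho\,)^2},\qquad
\Gamma=\frac1{\ln2}\int_{c_0}^1\kappa\{\rho(t)\}\operatorname{tr}\{I(t)^{-1}\,dI_{\rm b}(t)\}. \tag{3.1}
$$
Condition (C4) gives $\Gamma>0$.

**Theorem 1 (Lower Bound).** *Assume (C1)–(C4). As $B\to\infty$,*
$$
\mathcal R_B\ge\frac{\Gamma-o(1)}{B},
$$
*uniformly in $J_1,J_2\ge1$. The bound holds even if cohort 2 sends all its data.*

The proof occupies Appendices A.2–A.4. Thus no fixed enlargement of the DLSA message of this form is efficient for all closing times. Spreading the data over more workers does not weaken the bound, although it increases the total number of bits.

### 3.2 Attainment of the Bound

**Theorem 2 (Sharp Constant).** *Assume (C1)–(C4). Let $B\to\infty$, and let $J_1,J_2$ depend on $B$ in such a way that $\log(BK)=o(\min\{J_1,B\})$. Then $B\,\mathcal R_B\to\Gamma$.*

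The proof is in Appendix B.1. When $J_1=J_2=J$, the condition reads $J/\log B\to\infty$ and $\log J=o(B)$. Each worker of cohort 1 quantizes its Breslow curve so that the error has a prescribed spectrum. The master averages the decoded curves and applies a one-sided filter ending at $c$.

With a fixed number of workers, we identify the order but not the constant.

**Proposition 2.** *Assume (C1)–(C4) and fix $J_1,J_2$. Then $\mathcal R_B\asymp1/B$ as $B\to\infty$.*

### 3.3 Two-Step Estimation

Now let the master reply once and the workers report again. Each worker sends and receives at most $B$ bits in total, besides its summary. The protocol may again depend on the design.

**Proposition 3.** *Assume (C1)–(C3) and $\log K=o(B)$. There is an $A>0$ such that, for all large $B$, a two-round protocol has $\sup_c\mathcal L(c)\le e^{-B/A}$.*

Appendix B.2 proves both propositions. In the regime of Theorem 2, excess risk $\varepsilon$ therefore costs about $\Gamma/\varepsilon$ bits per worker in one round, and $O\{\log(1/\varepsilon)\}$ bits in two.

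## 4 Numerical illustration

The factor in (3.1) takes the following values.

| $\rho$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $\kappa(\rho)/\ln2$ | 0.194 | 0.340 | 0.502 | 0.623 | 0.684 |

As $\rho\to1$ we have $\kappa(\rho)\to1/2$, the constant of the nonanticipative distortion-rate function of Brownian motion.

For a concrete design, take equal cohorts, $\theta=0$ and $C=1$. Let $X$ be a binary exposure with prevalence $0.2$ in one cohort and $0.8$ in the other. Choose $c_0$ so that half of the failures expected by time 1 occur by $c_0$. Then $\rho=1/2$, and the worst-case excess risk of DLSA is $9/16$. Formula (3.1) gives
$$
\Gamma=\frac{\kappa(1/2)}{\ln2}\int_{1/2}^1\frac{0.09\,dy}{0.08+0.17y}\approx0.11 .
$$

## 5 Concluding remarks

For two heterogeneous cohorts with an unknown closing time, the one-round efficiency of DLSA does not extend to the pooled Cox estimator. Further bits repair the loss at rate $1/B$, and with many workers the best constant is $\Gamma$.

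Three questions remain. First, the constant for a fixed number of workers may exceed $\Gamma$. Second, our optimal protocol uses the design and an exponentially large random codebook, so an adaptive and computationally efficient version would be useful. Third, we let $N\to\infty$ before $B$ and $K$ grow, and we make no finite-sample claim.

## Appendix A

### Appendix A.1: Standard Expansions and Proof of Proposition 1

For bounded functions $f(t,x)$ and $f'(t,x)$, define
$$
\Delta_k(f)=\frac1{\sqrt N}\sum_{i\in\mathcal S_k}\Big\{1(T_i=Y_i)f(Y_i,X_i)-\int_0^{Y_i}f(t,X_i)e^{\theta^\top X_i}d\Lambda\Big\},
$$
$$
(f,f')^{(g)}=\alpha_gE_g\int_0^Yff'e^{\theta^\top X}d\Lambda .
$$
Put $\Delta=\sum_k\Delta_k$ and $(f,f')_c=(f,f')^{(1)}+(f,f')^{(2)}$, with norm $\|\cdot\|_c$. Under $P_{c,0}$, the $\Delta_k$ are independent and asymptotically centred Gaussian. In cohort $g$ their limiting covariance is $(f,f')^{(g)}/J_g$.

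Expanding the likelihood gives
$$
\ln(dP_{c,h}/dP_{c,0})=\Delta(h)-\tfrac12\|h\|_c^2+o_p(1).
$$
We use Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6). If statistics converge in law jointly with $\Delta(h)$ under $P_{c,0}$, then they also converge under $P_{c,h}$. The second limit has density $\exp\{\Delta(h)-\|h\|_c^2/2\}$ with respect to the first. In particular, $\Delta_k^h(f)=\Delta_k(f)-(f,h)^{(g)}/J_g$ has the same limit under $P_{c,h}$ for every $h$.

Let $e^c=e_1-\rho\,d\,1(t\le c)$ be the pooled risk-set mean, and put $\beta_{c,a}=a^\top(x-e^c)$. This perturbation is orthogonal to all functions of $t$. Hence
$$
(\beta_{c,a},h)_c=a^\top I(c)u\qquad\text{for }h=u^\top x+\gamma(t). \tag{A.1}
$$
The efficient score $S=\sum_k\Delta_k^h(x-e^c)$ has limit $N(0,I(c))$.

Write $I_1=I_1(1)$ and $I_2=I_2(c)$, and let $\Lambda_h$ be the perturbed cumulative hazard. Take worker $k$ in cohort $g$, and a function $f(t)$ of bounded variation supported on its follow-up period. The expansions of Andersen and Gill (1982, Section 3), carried to $P_{c,h}$ by contiguity, state that $\hat I_k\to_pI_g/J_g$ and
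$$
\begin{aligned}
\sqrt N(\hat\theta_k-\theta_h)&=J_gI_g^{-1}\Delta_k^h(x-e_g)+o_p(1),\\
\sqrt N\int f\,d(\hat\Lambda_k-\Lambda_h)&=J_g\Delta_k^h(f/s_g)-\Big(\int fe_g^\top d\Lambda\Big)\sqrt N(\hat\theta_k-\theta_h)+o_p(1).
\end{aligned}\tag{A.2}
$$
The first line shows that the normalized error of DLSA has limit $N(0,I_{\rm w}(c)^{-1})$. Substituting both lines in (2.2), and using $\int_0^c\phi\, d^\top d\Lambda=I_{\rm b}(c)$, gives
$$
I(c)\sqrt N(\theta^*-\theta_h)=S+o_p(1). \tag{A.3}
$$
This proves Proposition 1. ∎

We record one more consequence of (A.2). Let $f$ vanish after $c$. The hazard $\Lambda_h$ cancels from $\int f\,dZ$, whose limit is centred Gaussian with variance
$$
\int f^2(s_1^{-1}+s_2^{-1})\,d\Lambda+O\Big\{\Big(\int|f|\,dt\Big)^2\Big\}. \tag{A.4}
$$
For any perturbation $h'=u'^\top x+\gamma'$, the second line of (A.2) has limiting covariance $\int f\gamma'd\Lambda$ with $\Delta(h')$, in either cohort. Therefore **$\int f\,dZ$ is asymptotically independent of $S$**. The joint limit of these quantities does not depend on $h$, $J_1$ or $J_2$.

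### Appendix A.2: A Spectral Factorization

Write $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^\pi f(\omega)\,d\omega$ and $q(\omega)=2-2\cos\omega$. Recall that $\langle\ln q\rangle=0$. For constants $\rho\in(0,1)$ and $\mu>0$, let $\psi(\omega)\ge0$ solve
$$
\psi(1+\psi)=\mu q\,(1+\rho\psi). \tag{A.5}
$$
Define
$$
r=\tfrac12\langle\ln(1+1/\psi)\rangle,\qquad v=\langle\ln(1+\rho\psi)/q\rangle .
$$
These will be the rate and the distortion per time cell.

**Lemma 1.** *The function $\psi/q$ extends to a positive continuous function. There are real, exponentially decaying sequences $(b_n)_{n\ge0}$ and $(z_n)_{n\in\mathbb Z}$ with the following properties.*

*(a) We have $\sum b_n=1$. With $b(\omega)=\sum b_ne^{-in\omega}$,*
$$
\sum_{j\ge0}\Big(\sum_{n>j}b_n\Big)^2+\rho\langle|b|^2\psi/q\rangle=v .
$$

*(b) The function $G(\omega)=1+(1-e^{-i\omega})\sum z_ne^{in\omega}$ has no zeros, and*
$$
\langle\ln|G|^2\rangle=\ln\mu+2r,\qquad
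\frac1{1-\rho}\sum_{n\le0}z_n^2+\sum_{n>0}z_n^2=\mu-\frac v\rho .
$$

*(c) The numbers $r$ and $v$ are positive and continuous in $\rho$. As $\mu\to\infty$, we have $r\to0$ and $rv\to\kappa(\rho)$, boundedly for $\rho$ in compact subsets of $(0,1)$.*

*Proof.* The discriminant $(1-\mu\rho q)^2+4\mu q$ of (A.5) is positive. So $\psi$ is even and real analytic, with $\psi(0)=0$. Put $V=1+\rho\psi$. Then $\psi/q=\mu V/(1+\psi)>0$.

The Fourier series of $\ln V$ gives a real power series $F$, convergent beyond the unit circle, such that $2\operatorname{Re}F(e^{-i\omega})=-\ln V$ and $F(1)=0$. Set $b=\exp F(e^{-i\omega})$. Then $b(0)=1$ and $|b|^2=1/V$.

Fejér's identity states that $\langle(2-2\cos n\omega)/q\rangle=n$. Hence every such series $\Phi$ with $\Phi(1)=0$ satisfies
$$
\langle2\operatorname{Re}\Phi(e^{-i\omega})/q\rangle=-\Phi'(1).
$$
Taking $\Phi=F$ gives $F'(1)=v$. Next take $\Phi=e^{\pm F}-1$, and use $|y-1|^2=|y|^2-1-2\operatorname{Re}(y-1)$. This yields
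$$
\Big\langle\frac{|b-1|^2}q\Big\rangle=v-\Big\langle\frac{\rho\psi}{Vq}\Big\rangle,\qquad
\Big\langle\frac{|1/b-1|^2}q\Big\rangle=\Big\langle\frac{\rho\psi}q\Big\rangle-v. \tag{A.6}
$$
By Parseval's identity, the first equation is (a).

For (b), define $G=(1+\psi)b$, which determines $(z_n)$. Equation (A.5) gives $|G|^2=\mu q(1+1/\psi)$, and the first identity follows. Since $\rho G=1/\bar b-(1-\rho)b$,
$$
\rho\sum_n z_ne^{in\omega}=\frac{1/\bar b-1}{1-e^{-i\omega}}-(1-\rho)\frac{b-1}{1-e^{-i\omega}} .
$$
The first fraction contains only frequencies $n\ge1$, and the second only $n\le0$. By (A.6), the weighted sum of squares in (b) equals
$$
\rho^{-2}\Big\{-\rho v+\rho^2\Big\langle\frac{\psi(1+\psi)}{Vq}\Big\rangle\Big\}=\mu-\frac v\rho .
$$

For (c), put
$$
\Omega(y)=\Big\{\frac{y(1+y)}{1+\rho y}\Big\}^{1/2},\qquad \omega_y=2\arcsin\min\Big\{1,\frac{\Omega(y)}{2\sqrt\mu}\Big\}.
$$
On $(0,\pi)$, we have $\psi(\omega)<y$ exactly when $\omega<\omega_y$. Fubini's theorem gives
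$$
r=\frac1{2\pi}\int_0^\infty\frac{\omega_y}{y(1+y)}\,dy,\qquad
v=\frac1{2\pi}\int_0^\infty\frac{\rho\cot(\omega_y/2)}{1+\rho y}\,dy .
$$
The quantity $\sqrt\mu\,\omega_y$ is at most $\pi\Omega/2$ and tends to $\Omega$. The quantity $\cot(\omega_y/2)/\sqrt\mu$ is at most $2/\Omega$ and tends to that value. Dominated convergence gives continuity in $\rho$, together with $\sqrt\mu\,r\to E/(2\pi)$ and $v/\sqrt\mu\to\rho E/\pi$, where
$$
E=\int_0^\infty\frac{dy}{\sqrt{y(1+y)(1+\rho y)}}
=\int_0^{\pi/2}\frac{2\,dt}{\sqrt{\cos^2t+\rho\sin^2t}}
=\frac\pi{\operatorname{agm}(1,\sqrt\rho\,)} .
$$
Here we substituted $y=\tan^2t$ and used Gauss's formula. Multiplying the two limits proves (c). ∎

### Appendix A.3: An Information Inequality

**Lemma 2.** *Let $\mathcal C$ be a finite list of closing times. Attach to each entry a weight $w_c>0$, a vector $a_c\ne0$ and a perturbation $h_c$. Let $H_1\ge H_2\ge\cdots$ be the eigenvalues of the matrix $\mathbf H$ with entries $\sqrt{w_cw_{c'}}\,(h_c,h_{c'})^{(1)}$. For $1\le n\le|\mathcal C|-p'$,*
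$$
\mathcal R_B\sum_cw_c\,a_c^\top I(c)a_c\ \ge\ n\big(4^{-B}9^{-p'}H_{p'+1}\cdots H_{p'+n}\big)^{1/n}-\sum_cw_c\|h_c-\beta_{c,a_c}\|_c^2 .
$$
*This remains true if cohort 2 sends all its data.*

*Proof.* Take a protocol with $\bar{\mathcal L}=\sup_c\mathcal L(c)<\infty$. Let $\mathcal H$ be the finite-dimensional span of the $h_c$ and all $\beta_{c,a}$ with $c\in\mathcal C$. Fix coordinates on $\mathcal H$, and give $h$ the prior $N(0,\tau^2\mathrm{Id})$. Give $c$ probability proportional to $w_ca_c^\top I(c)a_c$.

**Step 1. Passage to the limit.** By (2.1) and the reverse Fatou lemma, the Bayes risk truncated at $M$ has upper limit at most $p+\bar{\mathcal L}$. The same holds with truncation levels $M_N\to\infty$ growing slowly enough. For each $N$, fix a seed at which this Bayes risk is at most its average. The protocol is now deterministic.

For a worker in cohort 1, let $\zeta_k=\sqrt N(\hat\vartheta_k-\vartheta_k)$, where $\vartheta_k$ is the centring in its linear expansion. Let $W_k$ consist of its $B$ bits and the integer vector
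$$
\lfloor\sqrt N\hat\vartheta_k/\epsilon\rfloor-\lfloor\sqrt N\vartheta_k/\epsilon\rfloor .
$$
Each coordinate of this vector is within 1 of the corresponding coordinate of $\zeta_k/\epsilon$. In particular, $W_k$ is tight.

Regard $\hat u=\sqrt N(\check\theta-\theta)$ as a point of the one-point compactification of $\mathbb R^p$. Choose a subsequence along which, under each $P_{c,0}$ with $c\in\mathcal C$, the variables $\hat u$, $\Delta_k|_{\mathcal H}$, $\zeta_k$ and $W_k$ converge jointly. By Le Cam's third lemma, they converge under every $h\in\mathcal H$. From now on we work with the limits, which have four properties.

1. The untruncated Bayes risk of $\hat u$ is at most $p+\bar{\mathcal L}$, by bounded and then monotone convergence.
2. For $k$ in cohort 1, the law of $(\Delta_k,\zeta_k,W_k)$ given $h$ does not depend on $c$.
3. Given $h$, the pair $(\Delta_k,\zeta_k)$ is Gaussian. Given also $\zeta_k$, the message $W_k$ takes at most $2^B3^{p'}$ values.
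4. Given $h$ and the messages of cohort 1, the $\Delta_k$ of cohort 1 are independent, each with a law depending only on its own message. They are also independent of the pair formed by $\hat u$ and the scores of cohort 2.

Property 4 holds for each $N$. It passes to the limit because the messages are discrete.

**Step 2. Integration by parts.** Fix $c$, a vector $a$ and $h'\in\mathcal H$. Put
$$
\xi=a^\top I(c)(\hat u-u),\qquad S'=\Delta(h')-(h,h')_c .
$$
The posterior of $h$ given all the limit variables is Gaussian. Its logarithmic derivative in direction $h'$ is $S'-h\cdot h'/\tau^2$. Integration by parts and (A.1) give
$$
E\{\xi(S'-h\cdot h'/\tau^2)\}=(\beta_{c,a},h')_c .
$$
By property 1, $E\xi^2$ is bounded uniformly in $\tau$. Also $ES'^2=\|h'\|_c^2$. Therefore
$$
E(\xi-S')^2=E\xi^2-a^\top I(c)a+\|h'-\beta_{c,a}\|_c^2+O(1/\tau). \tag{A.7}
$$

Taking $h'=\beta_{c,a}$ shows that $E\xi^2\ge a^\top I(c)a-O(1/\tau)$ in every direction. The loss in (2.1) is the sum of $\xi^2$ over any $I(c)$-orthonormal basis. Choose such a basis with first vector parallel to $a_c$. Apply (A.7) with $(a,h')=(a_c,h_c)$, and apply the preceding lower bound to the other basis vectors. Property 1 then gives
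$$
\sum_cw_cE(\xi_c-S'_c)^2\le\bar{\mathcal L}\sum_cw_ca_c^\top I(c)a_c+\sum_cw_c\|h_c-\beta_{c,a_c}\|_c^2+O(1/\tau). \tag{A.8}
$$

**Step 3. The entropy bound.** Condition on $h$. By properties 2 and 4, the left side of (A.8) is at least
$$
\sum_{k\text{ in cohort 1}}E\,\big|V_k-E(V_k\mid\zeta_k,W_k)\big|^2,\qquad V_k=\big(\sqrt{w_c}\,\Delta_k(h_c)\big)_{c\in\mathcal C}.
$$
Given $\zeta_k$, the vector $V_k$ is Gaussian. Its covariance is $\mathbf H/J_1$ minus a matrix of rank at most $p'$. Its $i$th eigenvalue is thus at least $H_{p'+i}/J_1$.

Project $V_k$ on the leading $n$ eigenvectors. A message with $\mathsf N$ values lowers differential entropy by at most $\ln\mathsf N$, and Gaussian laws maximize entropy for a given second moment. So an $n$-dimensional Gaussian vector with covariance $\Sigma$ is reconstructed from such a message with mean squared error at least $n(\det\Sigma/\mathsf N^2)^{1/n}$.

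Use this with $\mathsf N=2^B3^{p'}$, sum over the $J_1$ workers, and let $\tau\to\infty$. ∎

### Appendix A.4: Proof of Theorem 1

Write
$$
\chi(t)=s_1\rho\,\lambda\; d^\top I(t)^{-1}d,
$$
so that $\Gamma\ln2=\int_{c_0}^1\kappa(\rho)\chi\,dt$.

Fix $\mu>0$ and a small $\delta>0$. Divide $[c_0,1]$ into $L$ blocks of equal length $\ell\le\delta$. Take them so short that $s_1$, $s_2$, $\lambda$, $I$ and $d$ oscillate by at most $\delta^2$ on each. Let $\rho_l$ and $\chi_l$ be the values at the left end of block $l$. Let $r_l$ and $v_l$ come from Lemma 1 with $\rho=\rho_l$.

Constants in $O(\delta)$ depend only on the design and $\mu$. Other order symbols refer to $B\to\infty$ with $\mu$ and $\delta$ fixed.

**Step 1. Closing times and perturbations.** Keep only the blocks with $|d|\ge\delta$ at the left end. Over these blocks, put
$$
D_l=\chi_l\ell,\qquad
\varepsilon=\frac{\sum_lD_lr_lv_l}{B\ln2},\qquad
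m_l=\Big\lceil\frac{D_lv_l}\varepsilon\Big\rceil,\qquad m=\sum_lm_l .
$$
Then $\sum_lm_lr_l\ge B\ln2$.

Split block $l$ into $m_l$ equal cells, with endpoints $t_0<\dots<t_{m_l}$. Put all these endpoints in $\mathcal C$, each with
$$
w_c=\frac{m_l}{\rho_lD_l},\qquad a_c=a_l=\frac{I^{-1}d}{(d^\top I^{-1}d)^{1/2}}\bigg|_{t=t_0}.
$$
Thus $a_c^\top I(c)a_c=1+O(\delta)$.

Let $f_i(t)=\rho(t)\,a_l^\top d(t)\,1(t_{i-1}<t\le t_i)$. These functions are orthogonal, and
$$
w_c(f_i,f_i)^{(1)}=1+O(\delta).
$$
With $z$ from Lemma 1, put $z^\circ_n=\sum_{k\in\mathbb Z}z_{n+km_l}$. For $c=t_j$, choose
$$
h_c=\beta_{c,a_l}+\sum_{i=1}^{m_l}z^\circ_{i-j}f_i
=\beta_{t_0,a_l}+\sum_{i=1}^{m_l}\{1(i\le j)+z^\circ_{i-j}\}f_i. \tag{A.9}
$$

**Step 2. The penalty term.** Up to a factor $1+O(\delta)$, the quantity $w_c\|f_i\|_c^2$ equals $1/(1-\rho_l)$ for $i\le j$ and equals 1 for $i>j$. Lemma 1(b) and the exponential decay of $z$ give
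$$
\sum_cw_c\|h_c-\beta_{c,a_c}\|_c^2\le\sum_lm_l(\mu-v_l/\rho_l)+\{O(\delta)+o(1)\}m. \tag{A.10}
$$

**Step 3. The determinant term.** Let $\mathbf G_l$ be the $m_l\times(m_l+1)$ matrix with entries $1(i\le j)+z^\circ_{i-j}$. Let $\mathbf D$ be the matrix that forms differences of consecutive columns, so that $\det(\mathbf D^\top\mathbf D)=m_l+1$.

The matrix $\mathbf G_l\mathbf D$ is circulant, with eigenvalues $G(2\pi k/m_l)$. The Cauchy–Binet formula, the Cauchy–Schwarz inequality and Lemma 1(b) give
$$
\det(\mathbf G_l\mathbf G_l^\top)\ge\frac{\det(\mathbf G_l\mathbf D)^2}{m_l+1}=(\mu e^{2r_l})^{m_l}e^{o(m)} .
$$
Let $\mathbf G$ be block diagonal with blocks $\mathbf G_l$. Then $\det(\mathbf G\mathbf G^\top)\ge\mu^m4^Be^{o(m)}$, and the largest eigenvalue of $\mathbf G\mathbf G^\top$ is $O(m^2)$.

Consider coefficient vectors that sum to zero within each block. They form a subspace of codimension $L$. On it, the terms $\beta_{t_0,a_l}$ in (A.9) cancel, so the quadratic form of $\mathbf H$ is at least $1-O(\delta)$ times that of $\mathbf G^\top\mathbf G$. By the Courant–Fischer theorem, $H_i$ is at least $1-O(\delta)$ times the $(i+L)$th eigenvalue of $\mathbf G^\top\mathbf G$. With $n=m-p'-L$, it follows that
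$$
n\big(4^{-B}9^{-p'}H_{p'+1}\cdots H_{p'+n}\big)^{1/n}\ge\{1-O(\delta)-o(1)\}\,m\mu. \tag{A.11}
$$

**Step 4. Conclusion.** Let $\Xi=\sum_lm_lv_l/\rho_l$. The ratio $\Xi/m$ is bounded below by a positive constant depending only on the design and $\mu$. Moreover,
$$
\sum_cw_ca_c^\top I(c)a_c=\{1+O(\delta)+o(1)\}\,\Xi/\varepsilon .
$$
Insert (A.10) and (A.11) in Lemma 2. The terms $m\mu$ cancel, which leaves
$$
\mathcal R_B\ge\{1-O(\delta)-o(1)\}\,\varepsilon .
$$
None of these estimates involves $J_1$ or $J_2$.

The discarded blocks have $\chi=O(\delta^2)$. Hence $\sum_lD_lr_lv_l\to\int_{c_0}^1rv\chi\,dt$ as $\delta\to0$. Finally, let $\mu\to\infty$ and apply Lemma 1(c). ∎

## Appendix B

All our protocols use (2.2), with $U$ replaced by a decoded value. They involve a precision $\eta$, which is a negative power of two, and they round the summaries with $\epsilon=\eta$.

With probability tending to one, a worker of cohort 2 knows $c$ as its largest observed time. It sends $c$ rounded down to a multiple of $\eta$. The coefficients in (2.2) are Lipschitz in $c$, and the master evaluates them at this value.

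To send a number *finely* means to send it rounded to a multiple of $\eta$ and reduced modulo $Q=\eta^{-2}$. This takes $3\log_2(1/\eta)$ bits.

Moments and probabilities below refer to subsequential limit laws as $N\to\infty$, which suffices for the truncated risk (2.1). All bounds are uniform in $c$ and $h$. We repeatedly use a consequence of (A.3). If the decoding error $\mathcal E$ is independent of $S$, its contribution to the excess risk is
$$
E\{\mathcal E^\top I(c)^{-1}\mathcal E\}. \tag{B.1}
$$
When this is bounded, a further error of $L^2$ norm $\iota\le1$ adds $O(\iota)$, whatever its dependence on $S$.

### Appendix B.1: Proof of Theorem 2

By Theorem 1, only the upper bound is needed. Use the blocks and order symbols of Appendix A.4, now keeping all blocks. Put
$$
D_l=(\chi_l+\delta)\ell,\qquad
\varepsilon=(1+A\delta)\frac{\sum_lD_lr_l(1+v_l)}{B\ln2},\qquad
m_l=\Big\lceil\frac{D_l(1+v_l)}\varepsilon\Big\rceil .
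$$
Here $A$ is a large constant depending on the design and $\mu$. Take $\eta\asymp(BK)^{-10}$. Steps 1–3 are carried out for each block separately.

**Step 1. The vectors to be coded.** Split the block into $m_l$ equal cells with endpoints $t_i$, and put
$$
\sigma^2=\frac{J_1\lambda(t_0)\ell}{m_ls_1(t_0)} .
$$
Let $y_k\in\mathbb R^n$ consist of $\lceil\sqrt{m_l}\,\rceil$ zeros, followed by the increments of $\sqrt N\hat\Lambda_k/\sigma$ over the cells. The padded coordinates have indices $i\le0$. Let $y^*$ be the corresponding vector for $\Lambda_h$.

By (A.2), the vectors $y_k-y^*$ of cohort 1 have independent centred Gaussian limits. Each limit is a sum of two terms. The first has independent coordinates with variances at most $1+O(\delta)$. The second, due to $\hat\theta_k$, has expected squared norm $O(1)$.

**Step 2. A pilot vector.** Assign every coordinate to $\lceil\delta^{-2}\rceil$ distinct workers of cohort 1, as evenly as possible. These workers send that coordinate finely. The cost per worker is
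$$
O\{(1+B/J_1)\log(BK)\}=o(B).
$$
For each coordinate, the master lifts the reported residues to the representatives nearest the first one and averages them. Call the resulting vector $\tilde y$.

By Step 1 and Gaussian concentration, outside an event of probability $e^{-\Omega(B)}$ there is an integer vector $\mathbf n$ such that
$$
|\tilde y-Q\mathbf n-y^*|\le O(\delta)\sqrt n. \tag{B.2}
$$

**Step 3. Quantization and binning.** Let $\mathbf T$ be the $n\times n$ Toeplitz matrix with symbol $\psi/q$, where $\psi$ is taken at $\rho=\rho_l$. Let $\Psi$ be the covariance matrix of a vector whose partial sums have covariance $\mathbf T$. Then $\det\Psi=\det\mathbf T$. Deleting the first row and column of $\Psi$ leaves the Toeplitz matrix with symbol $\psi$.

Define the ellipsoids
$$
\mathcal B_1=\{y:y^\top\Psi^{-1}y\le n+2\},\qquad
\mathcal B_2=\{y:y^\top(\Psi+\mathrm{Id})^{-1}y\le(1+A'\delta)n\},
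$$
where $A'$ is a large constant, chosen before $A$. Both have diameter $O(\sqrt n)$, so they embed in the torus $(\mathbb R/Q\mathbb Z)^n$.

Szegő's theorem states that Toeplitz matrices $\mathbf T_n(f)$ with a positive continuous symbol satisfy $n^{-1}\ln\det\mathbf T_n(f)\to\langle\ln f\rangle$ (Grenander and Szegő, 1958). Apply it to $\psi/q$ and to $1+\psi$, and use
$$
\det(\Psi+\mathrm{Id})\le(1+\Psi_{11})\det\mathbf T_{n-1}(1+\psi).
$$
The volumes then satisfy
$$
\ln(|\mathcal B_2|/|\mathcal B_1|)\le n\{r_l+O(\delta)+o(1)\}. \tag{B.3}
$$

The seed gives each worker of cohort 1 its own sequence of independent uniform points on the torus. Each point has an independent uniform label of $\lceil\log_2(|\mathcal B_2|/|\mathcal B_1|)+\delta n\rceil$ bits. The worker finds the first point in $y_k+\mathcal B_1$ and sends its label.

This point is $y_k+\nu_k$ modulo $Q$, where $\nu_k$ is uniform on $\mathcal B_1$. The errors $\nu_k$ are independent of each other and of the data. They have mean zero and covariance $\Psi$. By (B.3), the labels of all blocks together use at most $(1-\delta)B$ bits when $A$ and $B$ are large.

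The master searches the first $\lceil nQ^n/|\mathcal B_1|\rceil$ points for a unique one in $\tilde y+\mathcal B_2$ with the reported label. Three failures are possible.

1. *The chosen point occurs too late.* This has probability at most $e^{-n}$.
2. *Another point matches.* Given the data and the chosen index, every other point has density at most twice the uniform density. A union bound gives probability at most $4n2^{-\delta n}$.
3. *The chosen point lies outside $\tilde y+\mathcal B_2$.* Represent $\nu_k=\Psi^{1/2}\zeta'\sqrt{n+2}/|\zeta|$, where $\zeta$ is standard normal in $\mathbb R^{n+2}$ and $\zeta'$ contains its first $n$ coordinates. The sum of $\Psi^{1/2}\zeta'$ and the first term in Step 1 is Gaussian, with covariance at most $\{1+O(\delta)\}(\Psi+\mathrm{Id})$. In the norm defining $\mathcal B_2$, its length is at most $\{1+O(\delta)\}\sqrt n$. The normalization of $\zeta$, the second term in Step 1, and the error (B.2) each add $O(\delta)\sqrt n$. By Gaussian concentration, these bounds fail with probability $e^{-\Omega(B)}$.

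Thus, except with probability $Ke^{-\Omega(B)}$, the master obtains $y_k+\nu_k+Q\mathbf n$ for every $k$, with the same $\mathbf n$. It therefore knows the cohort average $\bar y_1+\bar\nu$ modulo $Q$.

**Step 4. The causal filter.** Let $c\in[t_j,t_{j+1}]$ in block $l$. Put $Z_i=Z(t_i)-Z(t_0)$ for $1\le i\le j$, and $Z_i=0$ for $i\le0$. Let
$$
\hat Z_i=Z_i+\sigma\sum_{i'\le i}\bar\nu_{i'} .
$$
With $b$ from Lemma 1, define
$$
\hat U=\int_0^{t_0}\phi\,dZ+\phi(t_j)\sum_{i\ge0}b_i\hat Z_{j-i}-\sum_{i=1}^{j-1}\{\phi(t_{i+1})-\phi(t_i)\}\hat Z_i. \tag{B.4}
$$
The first sum runs back through the padded coordinates.

Since $\phi$ is continuous and of bounded variation, its squared oscillations over the cells sum to $o(1)$. By (A.4), replacing $\phi$ by a step function on the cells changes $U$ by $o(B^{-1/2})$ in $L^2$. The quantization noise in the last sum of (B.4) is also $o(B^{-1/2})$, because $\mathbf T$ has bounded norm.

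Summation by parts now shows that $\hat U-U$ equals, up to $o(B^{-1/2})$ in $L^2$, the vector $\phi(t_j)$ times
$$
-\{Z(c)-Z(t_j)\}-\sum_{i=0}^{j-1}\Big(\sum_{i'>i}b_{i'}\Big)(Z_{j-i}-Z_{j-i-1})+\sum_{i\ge0}b_i(\hat Z_{j-i}-Z_{j-i}).
$$
Measure variances in the unit $\lambda(s_1^{-1}+s_2^{-1})\ell/m_l$, evaluated at $t_0$. In this unit, $\sigma^2/J_1=\rho_l$. By (A.4), the displayed expression has variance at most
$$
\{1+O(\delta)\}\Big\{1+\sum_{i\ge0}\Big(\sum_{i'>i}b_{i'}\Big)^2+\rho_l\langle|b|^2\psi/q\rangle\Big\}+o(1).
$$
The padding makes the truncation of $b$ negligible uniformly in $j$. By Lemma 1(a), the second factor equals $1+v_l$. Hence
$$
E\{(\hat U-U)^\top I(c)^{-1}(\hat U-U)\}\le\{1+O(\delta)+o(1)\}\frac{D_l(1+v_l)}{m_l}\le\{1+O(\delta)+o(1)\}\,\varepsilon. \tag{B.5}
$$
The error $\hat U-U$ consists of an integral against $dZ$ over $[0,c]$ and quantization noise. It is therefore independent of $S$.

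**Step 5. Computing the filter from the messages.** We can write
$$
\hat U=\int_0^{t_0}\phi\,dZ+\mathbf A(\bar y_1+\bar\nu-\bar y_2).
$$
The matrix $\mathbf A$ depends only on $(l,j)$, and its columns after $j$ are zero. Round its entries to multiples of $\eta$. The master then knows $\mathbf A(\bar y_1+\bar\nu)$ modulo $\eta Q=1/\eta$.

Each worker of cohort 1 sends $J_1^{-1}\sqrt N\int_0^{t_0}\phi\,d\hat\Lambda_k$ finely, for every block. Each worker of cohort 2 sends $(l,j)$, and finely sends
$$
J_2^{-1}\Big(\sqrt N\int_0^{t_0}\phi\,d\hat\Lambda_k+\mathbf Ay_k\Big).
$$
These messages cost $O\{\log(BK)\}=o(B)$ bits, so every worker stays within its budget.

The master forms the signed sum modulo $1/\eta$ and takes the representative nearest zero. Except with probability $Ke^{-\Omega(B)}$, the result equals $\hat U$ up to rounding errors. All rounding errors, including those in (2.2), have $L^2$ norm $o(1/B)$.

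On the exceptional event the decoded value is $O(1/\eta)$. Since $\log K=o(B)$, the Cauchy–Schwarz inequality shows that this event also contributes $o(1/B)$.

By (B.1) and (B.5), $\mathcal R_B\le\{1+O(\delta)+o(1)\}\varepsilon$. Letting $B\to\infty$ and then $\delta\to0$ gives
$$
\limsup_{B\to\infty}B\,\mathcal R_B\le\frac1{\ln2}\int_{c_0}^1r(1+v)\chi\,dt .
$$
By Lemma 1(c), the right side tends to $\Gamma$ as $\mu\to\infty$. ∎

### Appendix B.2: Proofs of Propositions 2 and 3

**1. Proof of Proposition 2.** The lower bound is Theorem 1. For the upper bound, take $\eta\asymp B^{-2}$. Divide $[0,1]$ into $m$ equal cells with endpoints $t_i$, where $m$ is a power of two and $B/20<m\le B/10$. Cohort 2 reports the last grid point $t_j\le c$.

For each dyadic interval of $2^l$ cells, worker $k$ of cohort $g$ sends the increment of $\sqrt N\hat\Lambda_k/J_g$. It rounds with step $2^{-l}m^{-1/2}$ and reduces modulo $Q_l=2\cdot4^lm^{-1/2}$. Before rounding it adds a dither, uniform over one step, which the master knows from the seed and subtracts. The rounding errors are then uniform and independent of the data. The cost is at most
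$$
\sum_{l\ge0}(3l+1)m2^{-l}=8m\ \text{ bits}.
$$

For an interval within $[0,t_j]$, the master learns $y$ modulo $Q_l$, where $y$ is the increment of $Z$ plus $K$ rounding errors. By (A.4), $(Ey^4)^{1/2}=O(2^l/m)$. The representative nearest zero differs from $y$ by at most
$$
2|y|\,1(|y|\ge Q_l/2)\le4y^2/Q_l .
$$
So the increment is recovered with $L^2$ error $O(2^{-l}m^{-1/2})$.

Each interval $[0,t_i]$ is a union of dyadic intervals, at most one from each level. Hence every $Z(t_i)$ with $i\le j$ is recovered with $L^2$ error $O(m^{-1/2})$. Summation by parts, the bounded variation of $\phi$, and (A.4) give the same error bound for $U$.

The decoding error is an almost everywhere continuous function of integrals against $dZ$ and of the independent rounding errors. In the limit it is therefore independent of $S$. Formula (B.1) gives $\mathcal R_B=O(1/B)$. ∎

**2. Proof of Proposition 3.** Take $\eta=2^{-\lfloor B/(4p+4)\rfloor}$. The master receives the rounded closing time $\bar c$ and broadcasts it. Each worker of cohort $g$ then finely sends
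$$
J_g^{-1}\sqrt N\int_0^{\bar c}\phi\,d\hat\Lambda_k .
$$
For large $B$, this uses at most $B$ bits per worker.

The master forms the signed sum modulo $Q$ and takes the representative nearest zero. By (A.4) and Gaussian tail bounds, this recovers $U$ with $L^2$ error $O(\sqrt\eta+K\eta)$. The excess risk is at most of the same order. It is exponentially small in $B$ because $\log K=o(B)$. ∎
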